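# Piecewise Smoothness of the Euclidean Projector beyond the Constant Rank Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the Euclidean projector onto a parametric set defined by finitely many $C^2$ constraints. Lu proved that under the constant rank constraint qualification (CRCQ) this projector is locally continuous and is selected, together with a multiplier, from the solutions of finitely many nondegenerate equality-constrained problems. We give a strictly weaker condition that is necessary and sufficient for this conclusion. When the graph of the parametric set is clean, as it is whenever the active gradients in variable and parameter jointly are independent, we show that piecewise smoothness of the projector, its Lipschitz continuity, and a rank condition on the active constraints are equivalent, and we compute the Lipschitz modulus in the parameter. It follows that the relaxed CRCQ alone makes the projector locally Lipschitz continuous on its domain, which settles a question left open by Lu. We also characterize, without cleanness, the single-valued continuous projectors that have finitely many $C^\infty$ pieces.

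**Keywords** Parametric constraints · constant rank · projector · piecewise smooth function · Lipschitz continuity

## 1 Introduction

Let $I$ and $J$ be disjoint finite index sets, and for $u\in\mathbb R^m$ let

$$S(u)=\{x\in\mathbb R^n \mid f_i(x,u)\le 0,\ i\in I,\quad f_i(x,u)=0,\ i\in J\}. \tag{1}$$

We write $y=(x,u)$ and call $G=\{y\mid x\in S(u)\}$ the graph. Throughout, the $f_i$ are $C^2$ around a point $\bar y=(\bar x,\bar u)\in G$. Our analysis is local, so we delete the constraints that are inactive at $\bar y$. For $y\in G$ let $I(y)=\{i\in I\cup J\mid f_i(y)=0\}$. For $K\subset I\cup J$ put $f_K=(f_i)_{i\in K}$, $A_K(y)=\nabla_xf_K(y)$ and $A_K=A_K(\bar y)$.

**Definition 1** The *constant rank constraint qualification* (CRCQ) [7] holds at $\bar y$ if every $A_K(y)$ has constant rank near $\bar y$. The *relaxed* CRCQ (RCRCQ) [13] requires this only for $K\supset J$.

Since $S(u)$ may be empty for $u$ near $\bar u$, we study the Euclidean projector $\Pi_{S(u)}(z)$ on the sets

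$$\Omega_r=D_r\times(\bar x+r\mathbb B),\qquad D_r=\{u\in\bar u+r\mathbb B\mid S(u)\cap(\bar x+r\mathbb B)\ne\emptyset\}$$

for small $r>0$. When it is single-valued we denote it by $\pi(u,z)$.

Lu [10, Lemma 5 and Proposition 2] proved that under the CRCQ the projector is single-valued and continuous on some $\Omega_r$. She also proved that each of its values, together with a multiplier, solves an equality-constrained problem whose constraint gradients are independent at $\bar y$. We call this conclusion the *selection property*. It implies that $\pi$ is piecewise smooth ($PC^1$). Whether $\pi$ is Lipschitz continuous was left open at the end of [10], the difficulty being that $\Omega_r$ need not be convex.

Earlier results of this type also assumed the Mangasarian-Fromovitz constraint qualification (MFCQ) [14,16]; see [8] for related rank hypotheses. Later work treated variational conditions under the CRCQ [9] and related the RCRCQ to the CRCQ by a local diffeomorphism [11]. Bednarczuk and Rutkowski [5] obtained Lipschitz continuity of the projector for constraints affine in $x$, under hypotheses that include the RCRCQ. Error bounds are known under weaker rank conditions, both for fixed sets [2,3] and for parametric sets [12]. Those conditions are implied by the MFCQ, so by Robinson's example [18] they do not give a Lipschitz or $PC^1$ projector.

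Our aim is to find out what piecewise smoothness of the projector actually requires. Section 2 collects preliminary facts. Section 3 proves that the selection property is equivalent to a *normal rank condition*, which concerns only feasible points and the faces of their normal cones (Theorem 1). Section 4 introduces *clean* graphs, a class that contains all systems for which $\nabla f(\bar y)$ has full row rank and all systems affine in $(x,u)$. Section 5 shows that, for a clean graph, $\pi$ is $PC^1$ if and only if it is Lipschitz continuous, and if and only if an *active rank condition* holds (Theorem 2). The Lipschitz continuity of $\pi$ under the RCRCQ follows with no assumption on the graph. An example there satisfies our conditions although no description of it satisfies the RCRCQ or the MFCQ. Section 6 characterizes the single-valued continuous projectors with $C^\infty$ pieces, for arbitrary graphs (Theorem 3).

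Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $C^\circ$ is the polar of a cone $C$. We write $a_i(y)=\nabla_xf_i(y)$, while $\nabla$ without a subscript refers to $y$. Subspaces converge when their orthogonal projectors do. We use freely that rank is lower semicontinuous, and that kernels and row spaces converge when matrices converge to a limit of the same rank.

## 2 Preliminaries

For $y\in G$ let $\hat N(y)$ be the regular normal cone to $S(u)$ at $x$. It consists of the $v$ with $\langle v,x'-x\rangle\le o(\|x'-x\|)$ for $x'\in S(u)$, and it is the polar of the tangent cone [19]. Put

$$C_K(y)=\Big\{\sum_{i\in K}w_ia_i(y)\ \Big|\ w_i\ge0\text{ for }i\in K\cap I\Big\},\qquad C_\emptyset(y)=\{0\}.$$

One always has $C_{I(y)}(y)\subset\hat N(y)$. If $r$ is small and $(u,z)\in\Omega_r$, then $\Pi_{S(u)}(z)$ is nonempty. Each of its points $x$ satisfies $\|z-x\|\le2r$, $\|x-\bar x\|\le3r$ and $z-x\in\hat N(x,u)$.

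Let $\mathcal B$ be the family of sets $B\subset I\cup J$, including the empty set, for which $A_B$ has full row rank. There is a constant $M$ such that

$$\sum_{i\in B}|w_i|\le M\Big\|\sum_{i\in B}w_ia_i(y)\Big\| \tag{2}$$

for all $B\in\mathcal B$, all $w$, and all $y$ near $\bar y$. As in [10], the implicit function theorem shows that for $B\in\mathcal B$ and $(u,z)$ near $(\bar u,\bar x)$ the system

$$x-z+\sum_{i\in B}w_ia_i(x,u)=0,\qquad f_B(x,u)=0 \tag{3}$$

has a unique solution $(x_B(u,z),w_B(u,z))$ near $(\bar x,0)$, and that this solution is $C^1$.

**Definition 2** The *selection property* holds if, for some $r$, the projector is single-valued and continuous on $\Omega_r$, and for each $(u,z)\in\Omega_r$ there is $B\in\mathcal B$ with $\pi(u,z)=x_B(u,z)$ and $w_B(u,z)_i\ge0$ for $i\in B\cap I$.

Following [10], a function on an arbitrary subset of a Euclidean space is $PC^1$ if it is continuous and, near each point of that subset, takes its values from finitely many $C^1$ functions defined on an open neighborhood of the point.

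We will connect the selection property with rank conditions through the *covering property*:

$$\hat N(y)=\bigcup\{C_B(y)\mid B\in\mathcal B,\ B\subset I(y)\}\quad\text{for all }y\in G\text{ near }\bar y. \tag{4}$$

The two lemmas below rest on known arguments. In particular, bounded multipliers were used to obtain prox-regularity in [10, Theorem 2] and an error bound in [4, Theorem 3.1].

**Lemma 1** *Let $v\in\hat N(x,u)$, $t_k\downarrow0$, $z_k=x+t_kv+o(t_k)$ and $x_k\in\Pi_{S(u)}(z_k)$. Then $x_k=x+o(t_k)$.*

*Proof* From $\|x_k-z_k\|\le\|x-z_k\|$ we get $x_k\to x$ and $\|x_k-x\|^2\le2\langle z_k-x,x_k-x\rangle\le o(t_k)\|x_k-x\|$. □

Let $\varphi(y)=\max\{0,\ f_i(y)\ (i\in I),\ |f_i(y)|\ (i\in J)\}$.

**Lemma 2** *Assume (4). There are constants $\kappa$ and $\rho$ such that the following hold for all small $r$.*

*(a) $\operatorname{dist}(z,S(u))\le2M\varphi(z,u)$ on $\Omega_r$, and $S(u)\cap(\bar x+r\mathbb B)\subset S(u')+\kappa\|u-u'\|\mathbb B$ for $u,u'\in D_r$.*

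*(b) For $(u,z)\in\Omega_r$, exactly one $x\in S(u)\cap(\bar x+3r\mathbb B)$ satisfies $z-x\in\hat N(x,u)$, and it is the unique projection $\pi(u,z)$.*

*(c) $\pi$ is continuous on $\Omega_r$, and Lipschitz continuous in $z$ with constant $(1-8\rho r)^{-1}$.*

*Proof* Let $y\in G$ be near $\bar y$ and $v\in\hat N(y)$. Represent $v$ by (4), and expand the corresponding $f_i(\cdot,u)$ around $x$. By (2) there is a constant $\rho$ such that

$$\langle v,x'-x\rangle\le\|v\|\big(M\varphi(x',u)+\rho\|x'-x\|^2\big) \tag{5}$$

for all $x'$ near $\bar x$.

Take $x\in\Pi_{S(u)}(z)$, $v=z-x$ and $x'=z$. Then $\|v\|\le M\varphi(z,u)+2\rho r\|v\|$, which gives the first assertion of (a). The second follows because $\varphi$ is locally Lipschitz continuous.

Next let $x,x'\in S(u)\cap(\bar x+3r\mathbb B)$ and $z,z'\in\bar x+r\mathbb B$ satisfy $z-x\in\hat N(x,u)$ and $z'-x'\in\hat N(x',u)$. Adding the two instances of (5) gives

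$$\|x-x'\|^2-\langle z-z',x-x'\rangle\le8\rho r\|x-x'\|^2.$$

This proves (b) and the Lipschitz estimate.

Finally, let $(u_k,z_k)\to(u,z)$ in $\Omega_r$. Part (a) with $3r$ in place of $r$ gives $\operatorname{dist}(\pi(u,z),S(u_k))\to0$. Every cluster point of the bounded sequence $\pi(u_k,z_k)$ therefore lies in $S(u)$ and is at least as close to $z$ as $\pi(u,z)$ is. So it equals $\pi(u,z)$. □

## 3 The normal rank condition

This section identifies the exact hypothesis for the selection property. For $y\in G$ let $\mathcal K(y)$ be the family of sets

$$\{i\in I(y)\mid\langle a_i(y),p\rangle=0\},\qquad p\in C_{I(y)}(y)^\circ .$$

Each of them contains $J$. The map $K\mapsto C_K(y)$ is an order isomorphism from $\mathcal K(y)$ onto the nonempty faces of the polyhedral cone $C_{I(y)}(y)$. The smallest face is the only one that is a subspace.

**Definition 3** The *normal rank condition* (NRC) holds at $\bar y$ if every $y\in G$ near $\bar y$ satisfies:

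- (N1) $\hat N(y)=C_{I(y)}(y)$;
- (N2) $\operatorname{rank}A_K(y)=\operatorname{rank}A_K$ for each $K\in\mathcal K(y)$;
- (N3) if $K\in\mathcal K(y)$ and $C_K(y)$ is a subspace, then $C_K(\bar y)$ is a subspace.

Condition (N1) is Guignard's constraint qualification. Condition (N2) differs from the facial constant rank property of [1], which refers to the faces of the orthant and for (1) amounts to the RCRCQ [1, Proposition 3.1].

Carathéodory's theorem represents a vector of $C_{I(y)}(y)$ by gradients that are independent at $y$. Under the CRCQ those gradients are automatically independent at $\bar y$. Under the NRC they need not be, and the next lemma makes a choice for which they are.

**Lemma 3** *The NRC implies (4).*

*Proof* Suppose that the equality in (4) fails at points $y_k\to\bar y$ of $G$. We may assume that $I(y_k)$ and $\mathcal K=\mathcal K(y_k)$ do not depend on $k$. For $K\in\mathcal K$ let $V_K^k$ and $V_K$ be the row spaces of $A_K(y_k)$ and $A_K$. By (N2), $V_K^k\to V_K$. We prove by induction on $\operatorname{rank}A_K$ that

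$$C_K(y_k)=\bigcup\{C_B(y_k)\mid B\in\mathcal B,\ B\subset K\}\quad\text{for all large }k. \tag{6}$$

In view of (N1), the case $K=I(y_k)$ gives the desired contradiction.

First let $K$ be the smallest member of $\mathcal K$. Then $C_K(y_k)=V_K^k$, and $C_K(\bar y)=V_K$ by (N3). List the vectors $a_i(y_k)$, $i\in K$, and $-a_i(y_k)$, $i\in J$, as $b_1^k,\dots,b_s^k$, with limits $b_1,\dots,b_s$. We use the classical perturbation device of linear programming: choose $c_1,\dots,c_s>0$ so that the equations $\langle b_j,p\rangle=c_j$, $j\in T$, have no solution whenever the $b_j$, $j\in T$, are linearly dependent. This only requires $c$ to avoid finitely many hyperplanes.

The polyhedra

$$P_k=\{p\in V_K^k\mid\langle b_j^k,p\rangle\le c_j,\ j=1,\dots,s\}$$

contain $0$ and are uniformly bounded for large $k$. Otherwise a normalized limit would be a unit vector in $V_K\cap C_K(\bar y)^\circ=\{0\}$. Passing to limits, we conclude that for large $k$ the constraints active at any point of $P_k$ have linearly independent limits $b_j$.

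Given $v\in V_K^k$, maximize $\langle v,\cdot\rangle$ over $P_k$. The optimality conditions in $V_K^k$ express $v$ as a nonnegative combination of active vectors $b_j^k$. This proves (6) for the smallest $K$.

Now let $K$ be any other member of $\mathcal K$. The facets of $C_K(y_k)$ are the cones $C_H(y_k)$ with $H\in\mathcal K$, $H\subset K$ and $\operatorname{rank}A_H=\operatorname{rank}A_K-1$. If $n_H\in V_K^k$ are their unit inner normals, then

$$C_K(y_k)=\{v\in V_K^k\mid\langle n_H,v\rangle\ge0\text{ for all these }H\}.$$

Since $V_K^k\to V_K$, there is $\sigma>0$ such that $\max_{i\in K}|\langle p,a_i(y_k)\rangle|\ge\sigma$ for all large $k$ and all unit vectors $p\in V_K^k$.

Let $v\in C_K(y_k)$, and choose $H$ to minimize $\delta=\langle n_H,v\rangle$. If $\delta=0$, the induction hypothesis applies to $v$. Otherwise choose $i\in K$ with $|\langle n_H,a_i(y_k)\rangle|\ge\sigma$. This inner product is positive, and $i\in I$ because $J\subset H$.

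Let $t$ be the largest number with $v-ta_i(y_k)\in C_K(y_k)$. Then $0<t\le\delta/\sigma$, and $v-ta_i(y_k)$ lies in some facet $C_{H'}(y_k)$. The minimality of $\delta$ gives

$$\langle n_{H'},a_i(y_k)\rangle=\langle n_{H'},v\rangle/t\ge\delta/t\ge\sigma .$$

Thus $\operatorname{dist}(a_i(y_k),V_{H'}^k)\ge\sigma$. There are finitely many pairs $(i,H')$, so for $k$ beyond a bound independent of $v$ this forces $a_i(\bar y)\notin V_{H'}$. By induction, $v-ta_i(y_k)\in C_B(y_k)$ for some $B\in\mathcal B$ with $B\subset H'$. Hence $B\cup\{i\}\in\mathcal B$ and $v\in C_{B\cup\{i\}}(y_k)$. □

We can now prove the first main result.

**Theorem 1** *For the $C^2$ system (1), the NRC, the covering property (4) and the selection property are equivalent.*

*Proof* Lemma 3 shows that the NRC implies (4).

Assume (4). Then (N1) is immediate. Let $K\in\mathcal K(y)$ be defined by $p$, and let $v\in C_K(y)$. In a representation of $v$ given by (4), the equality $\langle v,p\rangle=0$ forces the coefficients outside $K$ to vanish. So $C_K(y)$ is the union of the finitely many cones $C_B(y)$ with $B\in\mathcal B$, $B\subset K$. Its dimension is therefore at most $\operatorname{rank}A_K$, which proves (N2).

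Suppose that $K\in\mathcal K(y_k)$ and $C_K(y_k)$ is a subspace for points $y_k\to\bar y$. For each $i\in K$ the vector $-a_i(y_k)$ lies in $C_K(y_k)$, and by (2) it has a representation there with bounded coefficients. In the limit $-a_i(\bar y)\in C_K(\bar y)$. This proves (N3).

Still assuming (4), Lemma 2 shows that $\pi$ is single-valued and continuous. For $x=\pi(u,z)$, represent $z-x$ by (4) with coefficients $w$. Then $(x,w)$ solves (3), with $\|x-\bar x\|\le3r$ and $\|w\|\le2Mr$. For small $r$ it must equal $(x_B(u,z),w_B(u,z))$. So the selection property holds.

Finally, assume the selection property. Let $y\in G$ with $\|y-\bar y\|<r$, and let $v\in\hat N(y)$. Take $t_k\downarrow0$, $z_k=x+t_kv$ and $x_k=\pi(u,z_k)$. Along a subsequence, one set $B\in\mathcal B$ satisfies $f_B(x_k,u)=0$ and $(z_k-x_k)/t_k\in C_B(x_k,u)$. These vectors converge to $v$ by Lemma 1. Using (2) we obtain $v\in C_B(y)$ and $B\subset I(y)$, which proves (4). □

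The NRC also yields the other two parametric conclusions of [10]. The continuity property of [10, Theorem 3] is Lemma 2(a). By (2) and (4), limits of regular normals to $S(u)$ are regular normals, so (5) gives the prox-regularity of [10, Theorem 2].

Condition (N3) cannot be omitted. The system $\pm x_1+ux_2\le0$, $-x_2\le0$ satisfies (N1) and (N2) near the origin. Yet $S(0)$ is a ray and $S(u)=\{0\}$ for $u>0$, so the projector is discontinuous.

## 4 Clean graphs

We next describe a class of systems for which the NRC follows from a single rank equality. For $y\in G$ let $\mathcal F(y)$ be the family of sets

$$\{i\in I(y)\mid\nabla f_i(y)d=0\},\qquad\text{where } d\in\mathbb R^{n+m},\ \ \nabla f_{I(y)}(y)d\le0,\ \ \nabla f_J(y)d=0 .$$

These sets index the faces of the linearization of $G$ at $y$. Taking $d=(p,0)$ shows that $\mathcal K(y)\subset\mathcal F(y)$. Write $\mathcal F=\mathcal F(\bar y)$ and $Z_K=\{y\mid f_K(y)=0\}$.

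**Definition 4** The graph, as described by (1), is *clean* at $\bar y$ if for each $K\in\mathcal F$ the set $Z_K$ is, near $\bar y$, a $C^1$ submanifold of codimension $\operatorname{rank}\nabla f_K(\bar y)$. The *active rank condition* (ARC) holds at $\bar y$ if

$$\operatorname{rank}A_{I(y)}(y)=\operatorname{rank}A_{I(y)}(\bar y)\quad\text{for all }y\in G\text{ near }\bar y .$$

The word "clean" is borrowed from the clean intersections of differential topology. A rank condition along a zero set was used for another purpose in [3].

By the constant rank theorem, the graph is clean if $\nabla f_K$ has constant rank near $\bar y$ for each $K\in\mathcal F$. For a clean graph, the tangent space of $Z_K$ is contained in $\ker\nabla f_K(y)$, and a comparison of dimensions gives

$$T_{Z_K}(y)=\ker\nabla f_K(y),\qquad\operatorname{rank}\nabla f_K(y)=\operatorname{rank}\nabla f_K(\bar y) \tag{7}$$

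for $K\in\mathcal F$ and $y\in Z_K$ near $\bar y$.

The family $\mathcal F$ contains $I\cup J$, and adding defining vectors shows that it is closed under intersection. Adding a small multiple of $d$ to a vector that defines $K$ shows that

$$K\in\mathcal F,\ \ \nabla f_K(\bar y)d\le0,\ \ \nabla f_J(\bar y)d=0\quad\Longrightarrow\quad\{i\in K\mid\nabla f_i(\bar y)d=0\}\in\mathcal F. \tag{8}$$

The next lemma extends a correspondence between faces and active sets that Lu [9] proved under the CRCQ.

**Lemma 4** *Let the graph be clean at $\bar y$, and let $y\in G$ be near $\bar y$. Then $I(y)\in\mathcal F$, $\mathcal F(y)\subset\mathcal F$, and the graph is clean at $y$. Each $K\in\mathcal F$ with $K\subset I(y)$ equals $I(y')$ for points $y'\in G$ arbitrarily close to $y$.*

*Proof* Let $H\supset J$ be an index set that is not in $\mathcal F$, and let $K$ be the smallest member of $\mathcal F$ containing it. By (8), no unit vector $d$ satisfies

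$$d\perp\ker\nabla f_K(\bar y),\qquad\nabla f_K(\bar y)d\le0,\qquad\nabla f_H(\bar y)d=0. \tag{9}$$

Suppose that $I(y_k)=H$ for points $y_k\to\bar y$ of $G$. Then $y_k\notin Z_K$. Let $y_k'$ be a nearest point of $Z_K$ to $y_k$. The vector $y_k-y_k'$ is normal to $Z_K$ at $y_k'$, and $f_K(y_k)-f_K(y_k')\le0$ with equality on $H$. A cluster point of $(y_k-y_k')/\|y_k-y_k'\|$ thus satisfies (9), which is impossible. Hence $I(y)\in\mathcal F$ for $y\in G$ near $\bar y$.

Suppose next that $H\in\mathcal F(y_k)$, with defining vectors $d_k$, for points $y_k\to\bar y$. Since $H\subset I(y_k)\in\mathcal F$, we have $K\subset I(y_k)$. Also $\nabla f_K(y_k)d_k\ne0$, because $K\ne H$. Normalize the component of $d_k$ orthogonal to $\ker\nabla f_K(y_k)$. By (7), a cluster point again satisfies (9). Hence $\mathcal F(y)\subset\mathcal F$, and cleanness at $y$ follows from (7).

Finally, let $K\in\mathcal F$ be defined by $d$, with $K\subset I(y)$. The projection $d'$ of $d$ onto $T_{Z_K}(y)$ is close to $d$, so $\nabla f_i(y)d'<0$ for $i\notin K$. A curve in $Z_K$ that leaves $y$ with velocity $d'$ is feasible and has active set $K$ for small positive times. □

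**Proposition 1** *If the graph is clean at $\bar y$ and the ARC holds there, then the NRC holds, and*

$$\operatorname{rank}A_K(y)=\operatorname{rank}A_K\quad\text{for }K\in\mathcal F\text{ and }y\in G\cap Z_K\text{ near }\bar y. \tag{10}$$

*Proof* By Lemma 4, a point $y$ as in (10) is a limit of feasible points with active set $K$. The ARC and the semicontinuity of rank give (10). Since $\mathcal K(y)\subset\mathcal F$, this proves (N2).

To prove (N1), let $p\in C_{I(y)}(y)^\circ$ define $K\in\mathcal K(y)$. Choose $B\in\mathcal B$ with $B\subset K$ and $|B|=\operatorname{rank}A_K$. For $y'$ near $y$ let $W(y')$ be the orthogonal projection of $(p,0)$ onto $\ker A_B(y')\times\{0\}$. This field is continuous, and $W(y)=(p,0)$. At points $y'\in G\cap Z_K$ we have $\ker A_B(y')=\ker A_K(y')$ by (10), so $W(y')$ is tangent to $Z_K$.

Project $W$ onto the tangent spaces of $Z_K$. Peano's theorem, applied in a chart, gives an integral curve $y(t)$ in $Z_K$ of the projected field, with $y(0)=y$ and $\dot y(0)=(p,0)$. The constraints in $I(y)\setminus K$ have negative derivatives at $t=0$, so $y(t)\in G$ for small $t\ge0$. For these $t$ we have $\dot y(t)=W(y(t))$, and the parameter stays equal to $u$. Thus $p$ is tangent to $S(u)$ at $x$. Taking polars proves (N1).

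Suppose that (N3) fails for a fixed $K$ at points $y_k\to\bar y$. As $C_K(\bar y)$ is not a subspace, some $p\in C_K(\bar y)^\circ$ has $A_Kp\ne0$. The set $H=\{i\in K\mid\langle a_i(\bar y),p\rangle=0\}$ belongs to $\mathcal F$ by (8). By (10) there are $p_k\to p$ with $A_H(y_k)p_k=0$. For large $k$ we then have $p_k\in C_K(y_k)^\circ$ and $A_K(y_k)p_k\ne0$. This is impossible because $C_K(y_k)$ is a subspace. □

**Corollary 1** *Let the graph be clean at $\bar y$. Then Lemma 2 applies to $G$, and to each $G\cap Z_K$ with $K\in\mathcal F$, regarded as sets in the variable $y$ without a parameter.*

*Proof* Describe $G\cap Z_K$ by treating the constraints in $K$ as equations. This replaces $\mathcal F$ by $\{H\in\mathcal F\mid H\supset K\}$, so the new system is clean. For a clean system without a parameter, the ARC follows from Lemma 4 and (7). Now apply Proposition 1 and Lemma 3. □

## 5 Lipschitz continuity

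Theorem 2 below is the second main result. Unlike Theorem 1, it allows arbitrary $C^1$ pieces. Define

$$R_K(y)=\{(p,q)\in\ker\nabla f_K(y)\mid p\perp\ker A_K(y)\},$$

$$\mu=\max\{\|p\|\mid K\in\mathcal F,\ (p,q)\in R_K(\bar y),\ \|q\|\le1\}.$$

On $R_K(\bar y)$, the vector $p$ is the least-norm solution of $A_Kp=-\nabla_uf_K(\bar y)q$. So $\mu$ is finite and is computed from $\nabla f(\bar y)$ alone.

**Theorem 2** *Let the graph of the $C^2$ system (1) be clean at $\bar y$. The following are equivalent.*

*(a) The ARC holds at $\bar y$.*

*(b) The projector is single-valued and $PC^1$ on some $\Omega_r$.*

*(c) The projector is single-valued and Lipschitz continuous on some $\Omega_r$.*

*(d) On some $\Omega_r$, the projector is the restriction of a $PC^1$ function defined on an open neighborhood of $(\bar u,\bar x)$.*

*In that case, for each $\varepsilon>0$ there is $r>0$ such that on $\Omega_r$*

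$$\|\pi(u,z)-\pi(u',z')\|\le(1+\varepsilon)\|z-z'\|+(\mu+\varepsilon)\|u-u'\|, \tag{11}$$

*and $\mu$ is the smallest nonnegative number with this property.*

We prepare the proof with three lemmas. Let $\mathcal P$ be the set of pairs $(K,B)$ with $K\in\mathcal F$, $B\in\mathcal B$ and $B\subset K$.

Continuous selections of finitely many Lipschitz functions on a convex domain are Lipschitz continuous [6,20]. The first lemma adapts that argument by joining two parameters with an almost straight path on which the problem stays feasible.

**Lemma 5** *If the graph is clean at $\bar y$ and the ARC holds there, then for each $\varepsilon>0$ the estimate (11) holds on some $\Omega_r$.*

*Proof* By Proposition 1 and Theorem 1, the selection property holds and Lemma 2 applies. In view of Lemma 2(c) we may take $z=z'$.

Differentiating the first equation of (3) at $(\bar u,\bar x)$, where $w_B=0$, shows that the range of $\nabla_ux_B(\bar u,\bar x)$ lies in the row space of $A_B$. Consequently, for $(K,B)\in\mathcal P$ and $(u,z)$ near $(\bar u,\bar x)$,

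$$p=\nabla_ux_B(u,z)q,\quad\nabla f_K(x_B(u,z),u)(p,q)=0\quad\Longrightarrow\quad\|p\|\le(\mu+\tfrac\varepsilon2)\|q\|. \tag{12}$$

Indeed, a limit of counterexamples with $\|q\|=1$ would lie in $R_K(\bar y)$ and have $\|p\|>\mu$.

Let $u,u'\in D_r$. Choose $x\in S(u)\cap(\bar x+r\mathbb B)$, and put $x'=\pi(u',x)$ and $e=(x'-x,u'-u)$. Lemma 2(a) gives $\|e\|\le(1+\kappa)\|u-u'\|$. By Corollary 1, the path

$$y(t)=\Pi_G((x,u)+te),\qquad 0\le t\le1,$$

is well defined and is Lipschitz continuous with constant $(1+\eta)\|e\|$, where $\eta\to0$ as $r\to0$. It joins $(x,u)$ to $(x',u')$ within $\bar y+8r\mathbb B$, so its parameter component $u(t)$ lies in $D_{8r}$. Since $\int_0^1\dot y\,dt=e$,

$$\int_0^1\|\dot y-e\|^2dt=\int_0^1\|\dot y\|^2dt-\|e\|^2\le(2\eta+\eta^2)\|e\|^2 .$$

It follows that

$$\int_0^1\|\dot u\|\,dt\le\Big(1+(1+\kappa)\sqrt{2\eta+\eta^2}\Big)\|u-u'\|. \tag{13}$$

The function $\xi(t)=\pi(u(t),z)$ is continuous. By the selection property and Lemma 4, the closed sets

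$$T_{K,B}=\{t\mid\xi(t)=x_B(u(t),z),\ f_K(\xi(t),u(t))=0\},\qquad(K,B)\in\mathcal P,$$

cover $[0,1]$. Every sequence converging to a point $t$ has a subsequence in one of these sets, and that set contains $t$. So $\limsup_{t'\to t}\|\xi(t')-\xi(t)\|/|t'-t|$ is bounded uniformly in $t$, and $\xi$ is Lipschitz continuous.

At a point where $\xi$ and $u$ are differentiable, difference quotients within one $T_{K,B}$ show that $(\dot\xi,\dot u)$ satisfies the hypothesis of (12). Integrating, and using (13) with $r$ small, gives (11). □

The second lemma extends the projector by an explicit formula, in the manner of McShane's extension of Lipschitz functions. For $(K,B)\in\mathcal P$ let

$$\psi_{K,B}=\max\{0,\ \ f_i(x_B,u)\ (i\in I\cup J),\ \ -f_i(x_B,u)\ (i\in K),\ \ -(w_B)_i\ (i\in B\cap I)\},$$

a function of $(u,z)$ near $(\bar u,\bar x)$.

**Lemma 6** *Under the hypotheses of Lemma 5 there are $\lambda,r>0$ such that on $\Omega_r$*

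$$\pi_l=\min_{(K,B)\in\mathcal P}\big[(x_B)_l+\lambda\psi_{K,B}\big],\qquad l=1,\dots,n. \tag{14}$$

*Proof* At each point of $\Omega_r$ some pair has $x_B=\pi$ and $\psi_{K,B}=0$. It therefore suffices to show that $\|x_B-\pi\|=O(\psi_{K,B})$ uniformly on $\Omega_r$ for every pair.

Fix $r_0$ so that Lemma 2 applies and $\pi$ is Lipschitz continuous on $\Omega_{r_0}$. Let $(u,z)\in\Omega_r$ and $\psi=\psi_{K,B}(u,z)$. By Corollary 1, some $y'=(x',u')\in G\cap Z_K$ lies within $O(\psi)$ of $(x_B,u)$. Obtain $w'$ from $w_B$ by replacing its negative components in $I$ with zero, and set $z'=x'+\sum_{i\in B}w_i'a_i(y')$. Then $z'-x'\in\hat N(y')$, and $\|z'-z\|=O(\psi)$ by (3).

As $r\to0$, the points $(x',u',z')$ tend uniformly to $(\bar x,\bar u,\bar x)$. For small $r$ we thus have $(u',z')\in\Omega_{r_0}$, and $x'=\pi(u',z')$ by Lemma 2(b). Hence

$$\|x_B-\pi(u,z)\|\le\|x_B-x'\|+\|\pi(u',z')-\pi(u,z)\|=O(\psi).\qquad\square$$

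The third lemma bounds the speed of the projector from below.

**Lemma 7** *Suppose that the projector is single-valued on $\Omega_r$, and that for some $\ell\ge0$*

$$\limsup_{k\to\infty}\frac{\|\pi(u_k,z)-\pi(u,z)\|}{\|u_k-u\|}\le\ell \tag{15}$$

*whenever $(u,z)\in\Omega_r$ and $u_k\to u$ with $u_k\in D_r\setminus\{u\}$. Let $y\in G$, with $\|y-\bar y\|<r$, be a point at which the graph is clean and the ARC holds. Then $\|p\|\le\ell\|q\|$ for all $(p,q)\in R_{I(y)}(y)$.*

*Proof* Put $K=I(y)$. We use Proposition 1, Theorem 1 and Lemma 2 with $y$ as the reference point. If $q=0$ then $p=0$, so assume $q\ne0$.

Take a $C^1$ curve in $Z_K$ through $y$ with velocity $(p,q)$. It stays in $G$ for small $t$; let $u(t)$ be its parameter component. Let $v=\tau\sum_{i\in K}a_i(y)$ and $z=x+v$, with $\tau>0$ small. Then $\pi(u,z)=x$ by Lemma 2(b).

There are $t_k\downarrow0$ and a fixed $B\subset K$ with $\pi(u(t_k),z)=x_B(u(t_k),z)$. By continuity $x_B(u,z)=x$, so $v$ is a linear combination of the $a_i(y)$, $i\in B$. Moreover

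$$\big(\pi(u(t_k),z)-x\big)/t_k\to p':=\nabla_ux_B(u,z)q .$$

Feasibility gives $\nabla f_i(y)(p',q)\le0$ for $i\in K$, with equality on $B$. Subtracting $\nabla f_i(y)(p,q)=0$, we get $\langle a_i(y),p'-p\rangle\le0$ for $i\in K$, with equality on $B$. Thus $\langle v,p'-p\rangle=0$, and the choice of $v$ forces $A_K(y)(p'-p)=0$. So $p'-p\perp p$, and (15) gives $\|p\|\le\|p'\|\le\ell\|q\|$. □

*Proof (of Theorem 2)* By Lemma 5, (a) implies (c) and (11). The right-hand side of (14) is a minimum of maxima of finitely many $C^1$ functions on a full neighborhood of $(\bar u,\bar x)$. So (a) implies (d), and (d) clearly implies (b).

Each of (b) and (c) implies (15) for some $r$ and $\ell$. For (c) this is clear. For (b), reduce $r$ so that one finite family of pieces with bounded derivatives serves on $\Omega_r$. A piece that agrees with $\pi$ at infinitely many $(u_k,z)$ also agrees with it at $(u,z)$, and (15) follows.

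Now assume (15), and suppose that the ARC fails. Call $K$ *bad* if there are points $y\in G$ arbitrarily near $\bar y$ with $I(y)=K$ and $\operatorname{rank}A_K(y)>\operatorname{rank}A_K$. Choose a bad $K$ that is minimal under inclusion. It belongs to $\mathcal F$ by Lemma 4. Let $s>\operatorname{rank}A_K$ be the largest number for which there are points $y_k\to\bar y$ of $G$ with $I(y_k)=K$ and $\operatorname{rank}A_K(y_k)=s$.

We claim that the ARC holds at $y_k$ for large $k$. Let $y'\in G$ be near $y_k$, and let $H=I(y')\subset K$. By semicontinuity, $\operatorname{rank}A_H(y')\ge\operatorname{rank}A_H(y_k)$. If $H=K$, the reverse inequality follows from the maximality of $s$. If $H\ne K$, then $H$ is not bad, so $\operatorname{rank}A_H(y')=\operatorname{rank}A_H\le\operatorname{rank}A_H(y_k)$. This proves the claim.

By Lemmas 4 and 7, $\|p\|\le\ell\|q\|$ on $R_K(y_k)$. By (7), this subspace has dimension $\dim Z_K-(n-s)$. A subsequence of these subspaces converges to a subspace $R\subset\ker\nabla f_K(\bar y)$ of the same dimension, on which $\|p\|\le\ell\|q\|$. Hence $R$ meets the subspace $\ker A_K\times\{0\}$ of $\ker\nabla f_K(\bar y)$ only at the origin, and

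$$\dim Z_K-(n-s)+(n-\operatorname{rank}A_K)\le\dim Z_K .$$

This contradicts $s>\operatorname{rank}A_K$, so (a) holds.

It remains to show that (a) and (15) imply $\ell\ge\mu$. Given $K\in\mathcal F$, Lemma 4 provides points $y_k\to\bar y$ of $G$ with $I(y_k)=K$. By (10), the ARC holds at $y_k$ for large $k$. By (7) and (10), $R_K(y_k)\to R_K(\bar y)$. Lemma 7 now gives $\|p\|\le\ell\|q\|$ on $R_K(\bar y)$. □

The following corollary answers the question of [10]. It does not assume that the graph of $S$ is clean. Let $\tilde S(u,b)$ be defined by (1) with $f(x,u)-b$ in place of $f(x,u)$, and with reference value $b=0$.

**Corollary 2** *Under the RCRCQ, the $C^2$ system (1) satisfies the NRC and statements (b), (c) and (d) of Theorem 2. Conversely, if any one of these three statements holds for $\tilde S$, then the RCRCQ holds.*

*Proof* The Jacobian of $f-b$ has full row rank, so the graph of $\tilde S$ is clean. For $y$ near $\bar y$, every $K\supset J$ is the active set at a feasible point $(y,b)$ with $b$ arbitrarily near $f(y)$. The ARC for $\tilde S$ is therefore the RCRCQ. Apply Proposition 1 and Theorem 2 to $\tilde S$, and set $b=0$ for the first assertion. □

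**Example 1** The gain over the RCRCQ cannot be obtained by rewriting the constraints. For $x\in\mathbb R^4$, $u\in\mathbb R^2$ and $\bar y=0$, take the inequalities given by

$$f_1=x_1+u_1x_3-x_4,\quad f_2=-x_1-x_4,\quad f_{3,4}=\pm x_2-x_4,\quad f_{5,6}=\pm x_3-x_4,\quad f_7=x_4-u_2 .$$

The linearized graph is $\{(p,q)\mid\max_{i\le3}|p_i|\le p_4\le q_2\}$. A set $K\in\mathcal F$ either contains at most one index from each of $\{1,2\}$, $\{3,4\}$, $\{5,6\}$, or contains all six. In the first case $A_K$ has full row rank. In the second, $A_K(y)$ has rank $4$, and $Z_K$ is $\{x=0\}$ or $\{x=0,\ u_2=0\}$. So the graph is clean, the ARC holds, and Theorems 1 and 2 apply.

No description of this family satisfies the MFCQ, because $S(u)=\emptyset$ for $u_2<0$ (see [17]). Suppose that some $C^2$ description satisfied the RCRCQ, and hence (N1). At $(0,u)$ with small $u_1\ne0$ and $u_2>0$, the normal cone is pointed, and $a_1,\dots,a_4$ span four linearly independent extreme rays. In the supposed description, the equations must have zero $x$-gradients there, and four active inequalities must generate these rays. Along some sequence $u\to0$ they are the same four inequalities. Their limiting gradients have third coordinate zero, so the rank drops, a contradiction.

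The given description also violates the relaxed constant positive linear dependence condition used in [12], since $a_1+a_2+2a_7=(0,0,u_1,0)$.

**Example 2** The selection property alone does not imply Lipschitz continuity. For $x\in\mathbb R^2$, $u=(s,t)$ and $\bar y=0$, consider

$$x_2\le0,\qquad x_2\le sx_1+t,\qquad\pm x_1\le s^2,\qquad s\ge0,\qquad t^2=4s^6 .$$

The constraints are affine in $x$, so (N1) holds. At feasible points with $s=0$, the vectors $a_i$ have their reference values. For $s>0$, at most one of the first two constraints and at most one of the next two can be active. In both cases the equality in (4) holds, so Theorem 1 gives the selection property.

For $z=(0,h)$ and $0<s\le h$, however,

$$\pi((s,2s^3),z)=(0,0),\qquad\pi((s,-2s^3),z)=(s^2,-s^3).$$

The projections differ by at least $s^2$, while the parameters differ by $4s^3$. So Corollary 2 is not a formal consequence of the selection property, and cleanness cannot be dropped from Theorem 2.

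## 6 Arbitrary smooth pieces

When the graph is not clean, the projector can have smooth pieces other than the $x_B$. The last result shows that $C^\infty$ pieces can always be obtained from a covering of the normal cones, provided that auxiliary functions are allowed. It is a piecewise and parametric analogue of the theorem of Poly and Raby [15] that characterizes submanifolds by the smoothness of the squared distance.

**Theorem 3** *Suppose that the projector is single-valued and continuous on some $\Omega_r$. The following are equivalent.*

*(a) For some $r$, the projector takes its values on $\Omega_r$ from finitely many $C^\infty$ functions defined near $(\bar u,\bar x)$.*

*(b) There is a finite family of $C^\infty$ maps $h$ defined near $\bar y$, each with $h(\bar y)=0$ and $\nabla_xh(\bar y)$ of full row rank, with the following property. For every $y\in G$ near $\bar y$ and every $v\in\hat N(y)$, some member $h$ has $h(y)=0$ and $v$ in the row space of $\nabla_xh(y)$. (A map with no components is allowed.)*

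*Proof* Assume (b). For each $h$, system (3) with $h$ in place of $f_B$ has a locally unique $C^\infty$ solution. As in the proof of Theorem 1, for small $r$ the point $\pi(u,z)$ is the $x$-component of one of these solutions. This gives (a).

Assume (a). After reducing $r$, we may suppose that every piece $g$ satisfies $g(\bar u,\bar x)=\bar x$. Fix $u\in D_r$. On the interior of $\bar x+r\mathbb B$, the map $\pi(u,\cdot)$ is a continuous selection of subgradients of the convex function

$$z\mapsto\sup_{x\in S(u)}\big(\langle z,x\rangle-\tfrac12\|x\|^2\big),$$

so it is the gradient of this function. Let $O_g$ be the interior of the set on which $\pi(u,\cdot)=g(u,\cdot)$. Then $\nabla_zg(u,\cdot)$ is symmetric on $O_g$. The union of the $O_g$ is dense in the ball, since the finitely many closed coincidence sets cover it.

Let $y\in G$ with $\|y-\bar y\|<r$, and let $v\in\hat N(y)$. By density, there are $t_k\downarrow0$ and points $z_k=x+t_kv+o(t_k)$ in a single $O_g$. Lemma 1 gives $g(u,z_k)=x+o(t_k)$. Therefore

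$$g(u,x)=x,\qquad\nabla_zg(u,x)\text{ is symmetric},\qquad\nabla_zg(u,x)v=0. \tag{16}$$

For $y$ near $\bar y$, only pieces with $\nabla_zg(\bar u,\bar x)$ symmetric can occur in (16).

For each such piece let $\Sigma(y)$ be the symmetric part of $\nabla_zg(u,x)$. Choose $\delta\in(0,1)$ smaller than the absolute value of every nonzero eigenvalue of $\Sigma(\bar y)$. The spectral projector $Q(y)$ of $\Sigma(y)$ for the eigenvalues in $(-\delta,\delta)$ is $C^\infty$ near $\bar y$. Let the columns of $E$ be a basis of $\ker\Sigma(\bar y)$, and define

$$h(y)=E^TQ(y)\,(x-g(u,x)).$$

Then $h(\bar y)=0$ and $\nabla_xh(\bar y)=E^T$. At a point satisfying (16) we have $h(y)=0$ and

$$\nabla_xh(y)^T=(\mathrm{Id}-\Sigma(y))Q(y)E .$$

For $y$ near $\bar y$ the columns of $Q(y)E$ span the range of $Q(y)$, and $\mathrm{Id}-\Sigma(y)$ maps this range onto itself. The range contains $\ker\Sigma(y)$, and hence $v$. This proves (b). □

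Two sets without a parameter mark the limits of these results. Both satisfy the MFCQ at the origin, so their projectors are single-valued and Lipschitz continuous nearby [19, Chapter 13].

The set defined by $x_3\ge0$, $x_3\ge x_1x_2$ violates (N2). It satisfies Theorem 3(b) with the empty map and the maps $x_3$, $x_3-x_1x_2$, $(x_1,x_3)$ and $(x_2,x_3)$. Its projector is therefore piecewise smooth without having the selection property.

For the set defined by $x_4\ge0$, $x_4\ge x_1^2+x_2^2-x_3^2$, the limits at the origin of the Jacobians of the projector include the orthogonal projectors onto all tangent planes of the cone $x_4=0$, $x_1^2+x_2^2=x_3^2$. There are infinitely many of these, so this Lipschitz projector is not $PC^1$.

One case is not settled here: we have no necessary and sufficient condition for the existence of arbitrary pieces of class $C^1$ when the graph is not clean.
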